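# Positive Unlabeled Training with an Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The USMO algorithm of Sansone, De Natale and Zhou trains a kernel classifier on $p$ positive and $n$ unlabeled samples in linear memory. Its guarantee is that a $\tau$-optimal solution is reached after finitely many iterations, and its stopping test alone involves a number of kernel entries that is quadratic in $n$. We determine the true cost of this guarantee. Let $\kappa=\max\{1,R^2/(\lambda\tau)\}$, where $R^2$ bounds the kernel and $\lambda$ is the regularization parameter. For $n\ge\kappa^2$, a deterministic variant of USMO finds a $\tau$-optimal solution with $O((n+p)\kappa^2)$ kernel evaluations and linear memory, for every kernel and every choice of violating pairs. Conversely, for any fixed class prior other than $1/2$, every algorithm that never errs needs $\Omega((n+p)\min\{n,\kappa^2\})$ evaluations. The variant is therefore optimal up to a constant factor.

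## 1 Introduction

In positive unlabeled (PU) learning, a binary classifier has to be trained although no sample is known to be negative. Typical cases are:

- retrieval, where a user marks a few relevant items in a large collection;
- outlier detection, where only normal behaviour has been annotated.

Unlabeled data are cheap in these tasks, so the main computational concern is how training scales with their number $n$.

Du Plessis, Niu and Sugiyama [2] cast the task as a convex program based on the double hinge loss. Sansone, De Natale and Zhou [1] solve its dual with USMO, which updates two variables at a time and never stores the Gram matrix. Their main result is that USMO stops at a $\tau$-optimal solution, namely one that meets the optimality conditions within tolerance $\tau$ at every unlabeled sample. The result gives no bound on the work. From experiments, they suggest a quadratic upper limit.

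This work replaces finite termination by a **tight bound on the total number of kernel evaluations**. We keep the features of the guarantee in [1]: it is deterministic, it covers every Mercer kernel, it allows any violating pair, and it needs linear memory. We change the step length, the function cache and the schedule of tolerances. For fixed $R$, $\lambda$ and $\tau$, the number of evaluations then becomes **linear in the number of samples**. A lower bound shows that its dependence on $n$, $p$, $R$, $\lambda$ and $\tau$ cannot be improved.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 describes the algorithm, and Section 5 proves the upper and lower bounds.

## 2 Literature Review

Kernel solvers can be divided into those that use exact values of the target function and those that approximate them. We consider the two groups in turn, and then the theory on which this work builds.

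### 2.1 Comparison with decomposition methods

For support vector machines (SVMs), finite termination under arbitrary violating pairs is due to Keerthi and Gilbert [3], with a completed proof by Takahashi and Nishi [4]. The theorem of [1] is its PU counterpart. Rates are known for particular selection rules. Hush et al. [5] prove polynomial running times, List and Simon [6] analyze steepest-descent rules, and Ramesh et al. [7] obtain dimension-independent rates under a Polyak–Łojasiewicz condition. Cyclic updates are studied in [8].

All these methods use exact gradients. In the PU dual with class prior $\pi$, every feasible point has at least $\pi n$ nonzero coordinates, so one exact gradient involves at least $\pi n^2/2$ distinct kernel entries. **A better iteration count alone therefore cannot make these methods subquadratic.**

### 2.2 Comparison with randomized approximations

Stochastic solvers [9], [10], [11] and Nyström approximations [12] avoid the quadratic cost. Their guarantees hold in expectation or with high probability, and they concern aggregate quantities such as an objective value or a spectral norm. They do not supply a dual solution that is certain to pass the optimality test at every sample.

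### 2.3 Theoretical studies about kernel evaluations

Lower bounds on kernel evaluations are known for approximate risk minimization [13], and for ridge regression and clustering [14]. As in those works, our hard instances contain hidden clusters.

Three of our ingredients come from earlier work. Bhattacharjee et al. [15] showed that the entries on the edges of a Ramanujan graph [16] give a spectral approximation of any bounded positive semidefinite matrix; Lemma 1 is a linear-memory form of their result. Compression by repeated halving is used for kernels in [17], [18], and the greedy signs of Lemma 2 appear in [17]. Successive halving of a tolerance is the scaling technique of network optimization [19].

These tools do not by themselves solve the problem. The sparse matrix is accurate only on average over the samples, while compression is too expensive to repeat at every iteration. Our contribution is a way of alternating the two under which the work decreases geometrically, together with the matching lower bound. We know of **no earlier deterministic method that reaches $\tau$-optimality for general kernels with a subquadratic number of evaluations**.

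## 3 PU Learning Formulation

Let $P$ and $U$ index the $p\ge1$ positive and $n\ge2$ unlabeled samples, and let $N=n+p$. The kernel is $k(x_u,x_v)=\langle\phi_u,\phi_v\rangle$, with $\|\phi_u\|\le R$ for a known $R$. The Gram matrix of the unlabeled samples is $K_U$. Given the prior $\pi\in(0,1)$ and $\lambda>0$, define

$$c=\frac1{2\lambda n},\qquad c_1=\frac{\pi}{2\lambda p},\qquad \psi(s)=\Big|s-\frac c2\Big|,\qquad w(\sigma)=c_1\sum_{v\in P}\phi_v-\sum_{u\in U}\sigma_u\phi_u .$$

The dual problem [1, Eq. (6)] has variables $\sigma,\delta\in\mathbb R^n$. For fixed $\sigma$, the best feasible choice is $\delta_u=c-2\psi(\sigma_u)$. Up to an additive constant, what remains is

$$\min_{\sigma\in[0,c]^n}\ \frac12\|w(\sigma)\|^2+\sum_{u\in U}\psi(\sigma_u)\quad\text{s.t.}\quad\sum_{u\in U}\sigma_u=\pi nc. \tag{1}$$

The target function is $f(x_u)=g_u(\sigma)+\beta$, where $g_u(\sigma)=\langle w(\sigma),\phi_u\rangle$ and $\beta$ is the bias. Note that $c_1p=\pi nc$ and $g(\sigma+\Delta)=g(\sigma)-K_U\Delta$.

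Given $\tau>0$, we enlarge $R$ if necessary so that $R^2\ge\lambda\tau$, and put

$$\kappa=\frac{R^2}{\lambda\tau}\ge1,\qquad \Gamma=ncR^2=\frac{\kappa\tau}2 .$$

Algorithms see the samples only through kernel evaluations. Arithmetic operations have unit cost, and memory is the count of numbers stored in addition to the samples. The question is: **how many entries of the Gram matrix must be read to solve (1) within tolerance $\tau$?**

## 4 Sparse USMO Algorithm

The algorithm keeps a function cache $z\in\mathbb R^n$ that approximates $g(\sigma)$. Each iteration changes two variables and only a few entries of the cache. Iterations are grouped into *phases*, between which the cache is corrected. Phases are grouped into *stages*, each of which halves the tolerance.

### 4.1 Optimality Conditions

Let $\psi_+$ and $\psi_-$ be the right and left derivatives of $\psi$ on $[0,c]$, with $\psi_+(c)=+\infty$ and $\psi_-(0)=-\infty$. For $\sigma\in[0,c]^n$ and $z\in\mathbb R^n$, define the violations

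$$v_{ij}(\sigma,z)=[z_i-\psi_+(\sigma_i)]-[z_j-\psi_-(\sigma_j)],\qquad V(\sigma,z)=\max_{i,j\in U}v_{ij}(\sigma,z).$$

Clearly

$$V(\sigma,z)\le V(\sigma,z')+2\|z-z'\|_\infty. \tag{2}$$

For $\theta\ge0$, we have $V(\sigma,z)\le\theta$ if and only if some $\beta$ satisfies

$$\psi_-(\sigma_u)-\frac\theta2\le z_u+\beta\le\psi_+(\sigma_u)+\frac\theta2\qquad\text{for all }u\in U. \tag{3}$$

Indeed, both statements say that no lower limit on $\beta$ in (3) exceeds an upper limit.

**Definition 1.** A feasible point $\sigma$ of (1) is **$\tau$-optimal** if $V(\sigma,g(\sigma))\le\tau$.

By (3), such a point has $f(x_u)\le-1+\tau/2$ when $\sigma_u<c/2$, has $f(x_u)\ge1-\tau/2$ when $\sigma_u>c/2$, and has $|f(x_u)|\le1+\tau/2$ when $0<\sigma_u<c$. It therefore satisfies the conditions [1, Eqs. (12), (13)]. Definition 1 is slightly stronger than the stopping test [1, Eq. (13)], and our lower bound holds for both.

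### 4.2 Working Set Selection and Update

The variables are kept on a grid of mesh $h$, where $c/2$ is a multiple of $h$. Thus $\psi$ is affine on each cell.

A phase has a threshold $\theta>0$ and a symmetric matrix $\tilde K$. As long as $V(\sigma,z)>\theta$, it selects **any** pair with $v_{ij}(\sigma,z)>\theta$ and sets

$$\sigma\leftarrow\sigma+h(e_i-e_j),\qquad z\leftarrow z-h\tilde K(e_i-e_j). \tag{4}$$

Such a pair has $i\ne j$, $\sigma_i<c$ and $\sigma_j>0$, so $\sigma$ stays on the grid and in the box.

### 4.3 Function Cache

Two approximations are used, both constructed in Section 5.

- The matrix $\tilde K(\varepsilon)$ has $O(\varepsilon^{-2})$ nonzero entries per row and satisfies $\|\tilde K(\varepsilon)-K_U\|_2\le\varepsilon nR^2$. It makes (4) cheap.
- A *$\xi$-estimate* of a vector differs from it by at most $\xi$ in every coordinate. Such estimates are computed between phases.

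### 4.4 Initialization and Bias

Write $\pi nc=m_0h+\rho$, with $m_0$ an integer and $0\le\rho<h$. The initial point spreads $m_0$ units of size $h$ so that any two coordinates differ by at most $h$. The remainder $\rho$ is withheld until the last step, which also computes the bias.

> **Algorithm 1: Sparse USMO, for $\kappa^2\le n$**
>
> 1. Set $h=c/64$, $L=\lceil\frac16\log_2n\rceil$ and $J=\lceil\log_2\kappa\rceil$. Initialize $\sigma$.
> 2. For $t=2^J\tau,\dots,2\tau,\tau$, run the following stage, with parameters
> $$\gamma_l=\frac{2^{-l}t}{8},\qquad\theta_l=\gamma_0+\dots+\gamma_l,\qquad\eta_l=2\cdot8^{-l}t,\qquad\varepsilon_l=\frac{\gamma_l}{64\Gamma}.$$
>    - Let $z^0$ be an $(\eta_0/32)$-estimate of $g(\sigma)$.
>    - For $l=0,\dots,L$:
>      - Set $z=z^l$ and run a phase with threshold $\theta_l$ and matrix $\tilde K(\varepsilon_l)$. Let $\Delta^l$ be the net change of $\sigma$ in this phase.
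>      - If $l<L$, obtain $z^{l+1}$ by subtracting from $z^l$ an $(\eta_{l+1}/32)$-estimate of $K_U\Delta^l$.
> 3. Let $i$ attain $a=\max_u[z_u-\psi_+(\sigma_u)]$. Add $\rho$ to $\sigma_i$. Return $\sigma$ and $\beta=\tau/8-a$.

For $\kappa^2>n$ we use a *dense version*. It takes $h=c/(2\lceil16\kappa/n\rceil)$, $L=0$ and $\tilde K=K_U$. The cache is computed exactly once, and (4) keeps it exact through all stages.

## 5 Theoretical Analysis

This section proves the following two results.

**Theorem 1.** *For every Mercer kernel, every prior and every choice of violating pairs, Sparse USMO returns a $\tau$-optimal point $\sigma$, together with a bias that satisfies (3) for $z=g(\sigma)$ and $\theta=\tau$. It performs $O((n+\kappa)\log2\kappa)$ iterations and uses $O(N)$ memory. The number of kernel evaluations is*

$$O(N\kappa^2)\quad\text{if }\kappa^2\le n,\qquad\qquad O\big(Nn+n(n+\kappa)\log2\kappa\big)\quad\text{otherwise}.$$

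*If the most violating pair is selected, the number of arithmetic operations is at most $O(\log n)$ times these bounds. All constants are absolute.*

**Theorem 2.** *Let $\pi\ne1/2$, and set*

$$\chi=\min\{\pi,\,1-\pi,\,|1-2\pi|\},\qquad b=\Big\lfloor\frac{\chi^2\min\{n,\kappa^2\}}{100}\Big\rfloor .$$

*Consider any algorithm, deterministic or randomized, whose output is always $\tau$-optimal for all Gram matrices with diagonal at most $R^2$. On the Gram matrix $R^2I$, each of its terminating executions makes at least $\pi Nb/32$ kernel evaluations. The same holds if the output only has to be feasible and pass the test [1, Eq. (13)].*

### 5.1 Cost of the Cache Operations

**Lemma 1** (after [15]). *For $0<\varepsilon\le1$ there is a symmetric matrix $\tilde K(\varepsilon)$ with $\|\tilde K(\varepsilon)-K_U\|_2\le\varepsilon nR^2$, any column of which can be generated with $O(\varepsilon^{-2})$ kernel evaluations and operations. The construction needs $O(n)$ memory, $O(n\log n)$ operations once, and $O(n)$ operations for each $\varepsilon$.*

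*Proof.* We use the following theorem of Lubotzky, Phillips and Sarnak [16]. Let $r\neq q$ be primes congruent to $1$ modulo $4$ with $q>2\sqrt r$, and let $\iota^2\equiv-1\pmod q$. There are $r+1$ integer solutions of $a_0^2+a_1^2+a_2^2+a_3^2=r$ with $a_0$ positive and odd. The corresponding matrices

$$\begin{pmatrix}a_0+\iota a_1&a_2+\iota a_3\\-a_2+\iota a_3&a_0-\iota a_1\end{pmatrix}$$

form a symmetric generating set of $\mathrm{PSL}_2(q)$ or $\mathrm{PGL}_2(q)$. Every eigenvalue of the Cayley graph has modulus at most $2\sqrt r$, apart from $\pm(r+1)$, whose eigenfunctions are constant on the cosets of $\mathrm{PSL}_2(q)$.

Let $A$ be the adjacency matrix of the action of these generators on the $q+1$ points of the projective line. An eigenfunction $F$ of $A$ lifts to the eigenfunction $M\mapsto F(M\cdot\infty)$ of the Cayley graph. Since $\mathrm{PSL}_2(q)$ acts transitively, an eigenvalue $\pm(r+1)$ forces $F$ to be constant. Hence

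$$\Big\|\frac{q+1}{r+1}A-\mathbf1\mathbf1^T\Big\|_2\le\frac{2(q+1)}{\sqrt r}.$$

Take the smallest primes congruent to $1$ modulo $4$ with $q\ge n$ and $r\ge(2(q+1)/(\varepsilon n))^2$. By the prime number theorem for progressions, $q=O(n)$ and $r=O(\varepsilon^{-2})$. If $r<q$, let $W$ be an $n\times n$ principal submatrix of $\frac{q+1}{r+1}A$. Otherwise $n=O(\varepsilon^{-2})$, and we let $W=\mathbf1\mathbf1^T$. In both cases $B=W-\mathbf1\mathbf1^T$ has norm at most $\varepsilon n$.

Let $\tilde K$ be the entrywise product $W\circ K_U$. Write $K_U=\sum_sf_sf_s^T$, so that $\sum_s(f_s)_u^2\le R^2$ for all $u$. Then

$$|x^T(\tilde K-K_U)x|=\Big|\sum_s(x\circ f_s)^TB(x\circ f_s)\Big|\le\varepsilon nR^2\|x\|_2^2 .$$

The primes up to $q$, the root $\iota$ and the inverses modulo $q$ are tabulated once. For $r<q$, the generators are listed in $O(r)$ operations from a table of sums of two squares. A column is obtained by applying each generator to one point. ∎

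**Lemma 2.** *Let $w=\omega(y_1+\dots+y_m)$, where $\omega>0$ and each $y_i$ has the form $\pm\phi_v$. For $\xi>0$, put $s=(m\omega R^2/\xi)^2$. A $\xi$-estimate of $(\langle w,\phi_u\rangle)_{u\in U}$ can be computed deterministically with $O((m+n)s)$ kernel evaluations, $O((m+n)(s+1))$ operations and $O(m+n)$ memory.*

*Proof.* If $s\le1$, return zero. Otherwise, halve the list repeatedly while it has more than $256s$ elements. At round $i=0,1,\dots$ it has $m_i\le2^{-i}m$ elements, each of weight $2^i\omega$.

In round $i$, drop one element if $m_i$ is odd and pair the others. Split the pairs into blocks of $b_i=\lceil256s(3/2)^i\rceil$ pairs, the last block possibly being shorter. Scan each block, and let $S$ be the sum of the kept elements minus the discarded ones so far in that block. From the next pair, keep $y$ and discard $y'$, named so that $\langle S,y-y'\rangle\le0$. Each pair then increases $\|S\|^2$ by at most $4R^2$. Finally, double the weight.

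Each block changes the weighted sum by $2^i\omega S$. Counting the full blocks, the last block and the dropped element, the change in round $i$ has norm at most

$$2^i\omega R\Big(\frac{m_i}{\sqrt{b_i}}+\sqrt{2m_i}+1\Big)\le m\omega R\Big(\frac1{\sqrt{b_i}}+\frac3{\sqrt{m_i}}\Big).$$

In every round $m_i>256s$ and $m_{i+1}\le m_i/2$. Summing geometric series gives

$$\sum_i b_i^{-1/2}\le\frac{5.5}{16\sqrt s},\qquad\sum_i m_i^{-1/2}\le\frac{3.5}{16\sqrt s}.$$

The final weighted sum is therefore within $m\omega R/\sqrt s=\xi/R$ of $w$. Its inner products with the vectors $\phi_u$ form the estimate and cost $O(ns)$. Round $i$ costs $O(m_ib_i)=O(ms(3/4)^i)$, and these costs sum to $O(ms)$. ∎

### 5.2 Convergence and Complexity

The next lemma is the central step. It bounds the length of a phase by the mean square distance of its cache from one that passes a slightly stricter test. It also shows that the error created by the phase is much smaller than that distance. The matrix $\tilde K$ need not be positive semidefinite.

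**Lemma 3.** *Let a phase with threshold $\theta$ start from a grid point $\sigma'$ with cache $z'$. Suppose that, for some $0<\gamma\le\theta$, $\eta>0$ and $y\in\mathbb R^n$,*

$$V(\sigma',y)\le\theta-\gamma,\qquad\|z'-y\|_2\le\eta\sqrt n,\qquad hR^2\le\frac\gamma8,\qquad\|\tilde K-K_U\|_2\le\frac{\gamma}{64c}.$$

*Then the phase stops. Its number of iterations $T$ and its net change $\Delta$ satisfy*

- *(a)* $Th\le8nc\,(\eta/\gamma)^2$,
- *(b)* $\|(\tilde K-K_U)\Delta\|_2\le\eta\sqrt n/16$.

*Proof.* Consider the potential

$$\Phi(\Delta)=-z'^T\Delta+\frac12\Delta^T\tilde K\Delta+\sum_u[\psi(\sigma'_u+\Delta_u)-\psi(\sigma'_u)].$$

When the net change is $\Delta$, the cache is $z=z'-\tilde K\Delta$. An iteration in the direction $d=e_i-e_j$ therefore changes $\Phi$ by

$$-h\,v_{ij}(\sigma,z)+\frac{h^2}2d^T\tilde Kd\le-h\theta+h^2\Big(2R^2+\frac\gamma{64c}\Big)\le-h\Big(\theta-\frac{3\gamma}8\Big).$$

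After any number $T$ of iterations, we thus have

$$\Phi(\Delta)\le-Th\Big(\theta-\frac{3\gamma}8\Big). \tag{5}$$

We now bound $\Phi$ from below. Note that $\sum_u\Delta_u=0$ and $\|\Delta\|_1\le2Th$. Since $|\Delta_u|\le c$, also $\|\Delta\|_2^2\le2Thc$. Convexity of $\psi$ and (3), applied to $(\sigma',y)$, give

$$-y^T\Delta+\sum_u[\psi(\sigma'_u+\Delta_u)-\psi(\sigma'_u)]\ge-\frac{\theta-\gamma}2\|\Delta\|_1\ge-Th(\theta-\gamma).$$

By the Cauchy–Schwarz inequality, $|(z'-y)^T\Delta|\le\eta\sqrt{2Thnc}$. Since $K_U$ is positive semidefinite, $\frac12\Delta^T\tilde K\Delta\ge-Th\gamma/64$. Adding these bounds,

$$\Phi(\Delta)\ge-Th\Big(\theta-\frac{7\gamma}8\Big)-\eta\sqrt{2Thnc}. \tag{6}$$

Together, (5) and (6) give $Th\gamma/2\le\eta\sqrt{2Thnc}$. This proves termination and (a). It follows that $\|\Delta\|_2\le\sqrt{2Thc}\le4c\eta\sqrt n/\gamma$, and multiplying by $\gamma/(64c)$ proves (b). ∎

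Applying Lemma 3 repeatedly drives the Euclidean error down until it is small in every coordinate.

**Lemma 4.** *Let $\kappa^2\le n$, and let the stage with tolerance $t$ start with $V(\sigma,g(\sigma))\le2t$. Then it ends with*

$$V(\sigma,z)\le t/4,\qquad\|z-g(\sigma)\|_\infty\le t/4, \tag{7}$$

*after $O(n)$ iterations and $O(N\Gamma^2/t^2)$ kernel evaluations.*

*Proof.* We show that Lemma 3 applies to phase $l$ with $(\theta,\gamma,\eta)=(\theta_l,\gamma_l,\eta_l)$. Since $2^L\le2n^{1/6}$ and $t\ge\tau$,

$$hR^2=\frac{\kappa\tau}{128n}\le\frac{\tau}{128\sqrt n}\le\frac{2^{-L}t}{64}\le\frac{\gamma_l}8 .$$

Since $t\le2\kappa\tau$, we have $\varepsilon_l\le1$. Lemma 1 then gives the required matrix bound, because $\varepsilon_lnR^2=\gamma_l/(64c)$.

The vector $y$ is found by induction on $l$. For $l=0$, (3) shows that moving each coordinate of $g(\sigma)$ by at most $t$ produces a vector $y$ with $V(\sigma,y)\le0=\theta_0-\gamma_0$. Moreover, $\|z^0-y\|_\infty\le t+\eta_0/32\le\eta_0$.

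For phase $l+1$, let $y=z^l-\tilde K(\varepsilon_l)\Delta^l$ be the cache at the end of phase $l$. The stopping rule gives $V(\sigma,y)\le\theta_l=\theta_{l+1}-\gamma_{l+1}$. By Lemma 3(b),

$$\|z^{l+1}-y\|_2\le\Big(\frac{\eta_l}{16}+\frac{\eta_{l+1}}{32}\Big)\sqrt n\le\eta_{l+1}\sqrt n .$$

This completes the induction.

*Accuracy.* The first part of (7) follows from $\theta_L<t/4$. The vector $z^L$ is built from the estimates alone. At the start of phase $L$ it therefore differs from $g(\sigma)$ by at most $\sum_l\eta_l/32\le t/8$ in each coordinate. By Lemma 3(b) and $8^L\ge\sqrt n$, the last phase adds an error of Euclidean norm at most $\eta_L\sqrt n/16\le t/8$. This proves the second part.

*Cost.* Since $\eta_l/\gamma_l=16\cdot4^{-l}$ and $h=c/64$, Lemma 3(a) shows that phase $l$ has $O(16^{-l}n)$ iterations. Kernel evaluations occur in three places.

1. Each iteration of phase $l$ needs $O(\varepsilon_l^{-2})=O(4^l\Gamma^2/t^2)$ evaluations. The whole phase needs $O(4^{-l}n\Gamma^2/t^2)$.
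2. The vector $\sum_u\Delta^l_u\phi_u$ consists of at most $64n$ signed terms of weight $h$. Their total weight is $\|\Delta^l\|_1=O(16^{-l}nc)$, and the required accuracy is of order $8^{-l}t$. Lemma 2 applies with $s=O(4^{-l}\Gamma^2/t^2)$, so the correction also needs $O(4^{-l}n\Gamma^2/t^2)$ evaluations.
3. For $z^0$, apply Lemma 2 with accuracy $\eta_0/64$ to each of the two sums in $w(\sigma)$. They have $p$ terms of weight $c_1$ and at most $64n$ terms of weight $h$. Each total weight is at most $nc$, so this needs $O(N\Gamma^2/t^2)$ evaluations.

Summing over $l$ proves the lemma. ∎

*Proof of Theorem 1.* At the initial grid point, $\sigma_j\le\sigma_i+h$ for all $i,j$. Hence $\psi_-(\sigma_j)\le\psi_+(\sigma_i)$, that is, $V(\sigma,0)\le0$. Also $\|g(\sigma)\|_\infty\le2\pi ncR^2\le\kappa\tau$. By (2), the first stage starts with $V(\sigma,g(\sigma))\le2\kappa\tau\le2t$.

Suppose first that $\kappa^2\le n$. By (7) and (2), each stage ends with $V(\sigma,g(\sigma))\le3t/4$, so Lemma 4 applies to the next one. There are $O(\log2\kappa)$ stages, and the sum of $\Gamma^2/t^2$ over them is at most $\kappa^2/3$. This gives the stated numbers of iterations and evaluations.

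Suppose now that $\kappa^2>n$. The cache is exact, and the mesh satisfies $hR^2\le\tau/64$. Lemma 3 applies to the single phase of each stage with $\theta=\gamma=t/8$ and $\eta=t$, where $y$ is obtained from (3) as before. The stage ends with (7) after $O(nc/h)=O(n+\kappa)$ iterations. Each iteration needs $2n$ evaluations, and the initial cache needs $Nn$.

In both cases, (7) holds with $t=\tau$ before Step 3. The index $i$ chosen there has $\sigma_i<c$, because the total mass is below $nc$. Adding $\rho<h$ makes $\sigma$ feasible and leaves $\psi_+(\sigma_i)$ unchanged. If $\rho>0$, it makes $\psi_-(\sigma_i)$ equal to $\psi_+(\sigma_i)$. Only the violations $v_{ui}$ can change, and they become nonpositive by the choice of $i$.

Thus $V(\sigma,z)\le\tau/4$ still holds, and $\beta=\tau/8-a$ satisfies (3) for $z$ with $\theta=\tau/4$. The cache error is now at most $\tau/4+hR^2\le3\tau/8$. Hence the same $\beta$ satisfies (3) for $g(\sigma)$ with $\theta=\tau$.

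The algorithm stores a constant number of vectors and the workspace of Lemmas 1 and 2, so the memory is $O(N)$. Two heaps, keyed by $z_u-\psi_+(\sigma_u)$ and $z_u-\psi_-(\sigma_u)$, provide the most violating pair at a cost of $O(\log n)$ per changed entry. The remaining overhead is $O(n)$ for each of the $O(\log n\log2\kappa)$ phases, which is within the stated bound. ∎

**Remark.** The proof allows a different convex function $\psi_u$ for each coordinate, provided it is affine on the grid cells and the initial point satisfies $V(\sigma,0)\le0$. Filling the cells in order of increasing slope gives such a point. Theorem 1 therefore also covers the standard SVM with bias, labels $y_u$ and multipliers $\alpha_u\in[0,c]$. Take $\sigma_u=\alpha_u$ for negative samples, $\sigma_u=c-\alpha_u$ for positive ones, and $\psi_u(s)=y_us$, and let $P$ be a copy of the positive samples with $c_1=c$.

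### 5.3 Optimality of the Bound

If too few entries are read, the unread ones can be filled in so that the target function rises at one sample and the output fails the test.

*Proof of Theorem 2.* Assume $b\ge1$, since otherwise there is nothing to prove. Let $S=U$ if $n\ge p$ and $S=P$ otherwise, and put $m=|S|\ge N/2$. Suppose that an execution on $R^2I$ returns a feasible $\sigma$ after $Q\le\pi mb/16$ evaluations. View the off-diagonal entries that were read as the edges of a graph on $P\cup U$.

*Choice of a pair.* If $\pi<1/2$, take $j$ with $\sigma_j>0$, and call $u\in U$ eligible if $\sigma_u<c/2$. If $\pi>1/2$, take $j$ with $\sigma_j>c/2$, and call $u$ eligible if $\sigma_u<c$. By the equality constraint, $j$ exists and at least $\chi n\ge100b$ indices are eligible. Some eligible $i\ne j$ therefore has degree at most $2Q/b\le\pi m/8$.

In both cases $\psi_+(\sigma_i)\le\psi_-(\sigma_j)$, so $\tau$-optimality requires

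$$g_i(\sigma)-g_j(\sigma)\le\tau. \tag{8}$$

The test [1, Eq. (13)] also requires (8). Its sets are $D_1=\{\sigma_u<c/2\}$, $D_2=\{\sigma_u>c/2\}$ and $D_3=\{0<\sigma_u<c\}$, and the pair $(i,j)$ lies in $D_1\times D_3$, $D_3\times D_2$ or $D_1\times D_2$.

*A heavy set of low degree.* Give each $v\in S$ the absolute value of its coefficient in $w(\sigma)$ as weight. The weights sum to $\pi nc$, and each is at most $nc/m$. Remove from $S$ the vertices of degree at least $b$, the neighbours of $i$, and the indices $i$ and $j$. Since $\pi m\ge100$, this removes at most $\pi m/8+\pi m/8+2\le\pi m/2$ vertices. The remaining set $Z$ has weight at least $\pi nc/2$. Its vertices have degree below $b$, so it has a proper colouring with $b$ colours.

*A second Gram matrix.* Let $a_1,\dots,a_b$ be orthonormal. Define

$$\phi_v=R\,a_{\mathrm{colour}(v)}\quad(v\in Z),\qquad\phi_i=\pm\frac R{\sqrt b}(a_1+\dots+a_b),$$

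with the plus sign if $S=P$ and the minus sign if $S=U$. Give every other sample a vector of norm $R$ in a new orthogonal direction.

All diagonal entries are $R^2$. Every off-diagonal entry that was read is still zero, because adjacent vertices of $Z$ have different colours and $i$ has no neighbour in $Z$. The same execution is therefore possible on this Gram matrix, and it returns the same $\sigma$.

On this matrix, $g_j(\sigma)=-R^2\sigma_j\le0$. Put $\mu=\min\{\sqrt n,\kappa\}$, so that $\sqrt b\le\pi\mu/10$. Then

$$g_i(\sigma)\ge\frac{\pi ncR^2}{2\sqrt b}-cR^2\ge\frac{5\Gamma}\mu-\frac\Gamma n\ge\frac{4\Gamma}{\mu}\ge2\tau .$$

This contradicts (8). Hence $Q>\pi mb/16\ge\pi Nb/32$. ∎

The prior $1/2$ has to be excluded. If $\pi=1/2$ and $R^2\le2\lambda$, the point with all $\sigma_u=c/2$ has $\|g(\sigma)\|_\infty\le1$. It is then optimal for every kernel, and no evaluation is needed.

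## 6 Conclusions

The finite termination theorem for USMO has been strengthened to a tight complexity bound. Fix a prior $\pi\neq1/2$, and let $\min\{n,\kappa^2\}$ exceed a constant depending on $\pi$. A guaranteed $\tau$-optimal solution then costs

$$\Theta\Big((n+p)\min\Big\{n,\frac{R^4}{\lambda^2\tau^2}\Big\}\Big)$$

kernel evaluations. For $\kappa\le\sqrt n$, Sparse USMO attains this cost in linear memory. For larger $\kappa$, it is attained by storing the $Nn$ relevant entries, and the dense version stays within a logarithmic factor in linear memory as long as $\kappa\le n$.

The results are theoretical: the constants are large, and no experiments are reported. The lower bound does not cover methods that are allowed to err or that use the coordinates of the samples.

## References

[1] E. Sansone, F. G. B. De Natale, and Z.-H. Zhou, "Efficient training for positive unlabeled learning," arXiv:1608.06807, 2016.

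[2] M. C. du Plessis, G. Niu, and M. Sugiyama, "Convex formulation for learning from positive and unlabeled data," *ICML*, 2015.

[3] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, 2002.

[4] N. Takahashi and T. Nishi, "Rigorous proof of termination of SMO algorithm for support vector machines," *IEEE Trans. Neural Networks*, vol. 16, 2005.

[5] D. Hush, P. Kelly, C. Scovel, and I. Steinwart, "QP algorithms with guaranteed accuracy and run time for support vector machines," *JMLR*, vol. 7, 2006.

[6] N. List and H. U. Simon, "SVM-optimization and steepest-descent line search," *COLT*, 2009.

[7] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv:2307.01169, 2023.

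[8] E. Gladin and E. Ibodova, "Boundary geometry and global rates of cyclic coordinate descent for SVM duals," arXiv:2609.39240, 2026.

[9] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter, "Pegasos: primal estimated sub-gradient solver for SVM," *Mathematical Programming*, vol. 127, 2011.

[10] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, vol. 59, 2012.

[11] A. Cotter, S. Shalev-Shwartz, and N. Srebro, "The kernelized stochastic batch perceptron," *ICML*, 2012.

[12] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NIPS*, 2017.

[13] N. Cesa-Bianchi, Y. Mansour, and O. Shamir, "On the complexity of learning with kernels," *COLT*, 2015.

[14] M. Fernández V, D. P. Woodruff, and T. Yasuda, "Tight kernel query complexity of kernel ridge regression and kernel k-means clustering," arXiv:1905.06394, 2019.

[15] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. P. Woodruff, "Universal matrix sparsifiers and fast deterministic algorithms for linear algebra," *ITCS*, 2024.

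[16] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[17] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," *COLT*, 2019.

[18] R. Dwivedi and L. Mackey, "Kernel thinning," arXiv:2105.05842, 2021.

[19] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Mathematics of Operations Research*, vol. 15, 1990.
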